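# Shortcuts Are Unavoidable at Infinite Width: Faithful Signal Propagation through Independent Layers Forces Residual Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Kernel Shaping and Signal Preserving Attention make deep networks trainable without skip connections by controlling their kernels at initialisation. Could this approach lead to deep architectures that are not residual in any sense? We prove that it cannot, for any sequence model whose layers are independent and have deterministic, rotation-invariant kernels at infinite width. We assume orthonormal input tokens and nonsingular centred kernel matrices, and nothing else about what the layers compute.

After centring and whitening across positions, every such model has exactly the kernel of a residual network. Let $B$ be the total variance of its branches. Away from exact input matches, the model transmits input similarity with a geometric-mean gain that is exponentially small in $B$. A lower bound of the same form holds when no single branch is large. The constants do not depend on depth, sequence length or architecture. Faithful propagation therefore forces $B=O(1)$. At fixed sequence length, it also forces the kernel on moderately correlated inputs to be close to that of a residual network of bounded depth.

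For causal models we prove a version for each position, in which the whitening is the Cholesky change of variables behind Signal Preserving Attention. In the kernel regime, with polynomially bounded scales and no dominant branch, SGD at depth $L$ can classify a noisy current token in $\mathrm{poly}(L)$ steps if and only if that position's total branch variance is $O(\log L)$.

## 1 Introduction

Nearly all very deep networks contain skip connections, and it is natural to ask whether they have to. Signal propagation theory suggests that they do not. If skips serve only to keep the initial kernel from degenerating, then any other way of controlling the kernel should do as well.

This idea has been productive. Xiao et al. (2018) trained very deep convolutional networks by changing their initialisation. Martens et al. (2021) and Zhang et al. (2022) reshaped the activation function, through Deep Kernel Shaping (DKS) and its variants. Transformers are harder, because attention drives tokens towards rank collapse (Dong et al., 2021). He et al. (2023) overcame this with Signal Preserving Attention (SPA), which takes the attention matrix of layer $l$ to be $\mathbf L_l\mathbf L_{l-1}^{-1}$ for suitable Cholesky factors $\mathbf L_l$. Further schemes for controlling attention followed (Noci et al., 2023; Ji et al., 2025; Zhang & Martens, 2026).

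One aim stated by He et al. is to find principles of trainability that go beyond residual architectures. A related hope is that skipless networks escape the effective shallowness that Veit et al. (2016) observed in residual ones.

There are signs that the known constructions put the shortcut back. Xiao et al. found that all spatial modes survive when a convolution concentrates its variance at one offset. DKS activations are nearly linear. Li & Nica (2024) proved that a shaped ReLU network and a scaled ResNet have the same limiting kernel, and He & Hofmann (2024) emphasised the identity component of modified attention. Hayou et al. (2021) identified square-summable branch weights as the stable scaling for networks that are already residual. Joudaki & Hofmann (2024) showed that repeating a fixed nonlinear activation drives a scalar kernel to a fixed point.

These are the closest earlier results we know of, and each concerns one family of layers. They leave open whether some other layer could do better. The question is hardest for sequence models, whose kernel recursion is matrix valued.

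We answer it for all independent, rotation-invariant layers with deterministic infinite-width kernels, on orthonormal inputs and in the absence of exact rank collapse.

- **Theorem 1** writes any such network as a residual network in whitened coordinates, and bounds its signal propagation by the total variance of the branches. Faithful networks have the branch scaling of a stable ResNet.
- **Theorem 2** shows that their branches can be run in parallel groups with little effect on moderately correlated inputs. The number of groups can depend on sequence length, but not on depth.
- **Theorem 3** treats causal networks. There, a shortcut is forced as soon as the output stays sensitive to the current token away from exact matches.
- **Theorem 4** turns this into a criterion for learning from the current token by SGD in the kernel regime.

Two further propositions locate the shortcut on the diagonal of causal softmax attention. One concerns fixed attention matrices at infinite width. The other holds at any width and for any weights, on constant input sequences.

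Our main tool is a matrix version of Schoenberg's (1942) theorem, which replaces the Hermite expansion used for scalar kernels (Daniely et al., 2016). Expansions of this kind are known in representation theory and operator algebras (Olshanski, 1978; Ando & Choi, 1986; Arveson, 1987), and we give a direct proof of the one we need. Using a determinant to measure how far a completely positive map is from a conjugation is an idea from Wolf & Cirac (2008).

## 2 Problem setting

**Sequences and layers.** A sequence $X=(x_1,\dots,x_T)$ consists of $T$ vectors in a real Hilbert space. We write $XX'^\top$ for the $T\times T$ matrix with entries $\langle x_i,x'_j\rangle$. A *frame* is a sequence $E$ with $EE^\top=I$. The spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathbf e_i$ is a coordinate vector of $\mathbb R^T$.

**Definition 1.** A *kernel layer* is a $T\times T$ matrix-valued function $\Psi(\Sigma,K,\Sigma')$, defined on the triples $(XX^\top,XX'^\top,X'X'^\top)$ and continuous in $K$, such that
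$$\big[\Psi(X^aX^{a\top},X^aX^{b\top},X^bX^{b\top})\big]_{a,b}\succeq0$$
for every finite family of sequences $X^a$. It is *causal* if entry $(i,j)$ depends only on the Gram matrix of $x_1,\dots,x_i,x'_1,\dots,x'_j$.

Positivity says that there is a map $F$ on sequences, called a *realisation*, with $F(X)F(X')^\top=\Psi(XX^\top,XX'^\top,X'X'^\top)$.

Suppose that the law of a random layer is invariant under rotations of its input features, and that its output inner products have a deterministic, continuous limit at infinite width. That limit is a kernel layer. Examples include MLP blocks, normalisation, convolutions, recurrent layers and entire residual blocks (Yang, 2019). They also include attention with fixed matrices, as in SPA, and standard attention with infinitely many heads (Hron et al., 2020).

A *network* is a composition $\Psi_1,\dots,\Psi_L$, which corresponds to initialising the layers independently. Layers that share weights must be grouped into one. Attention with finitely many heads and random logits has a random limit, and is not covered by the definition.

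**The matrix C map.** As in He et al. (2023), the inputs are frames. If two inputs have overlap $K=XX'^\top$, then $\|K\|\le1$, and their representations at depth $l$ have overlap $C_l(K)$, where
$$C_0(K)=K,\qquad C_l(K)=\Psi_l\big(\Sigma_{l-1},C_{l-1}(K),\Sigma_{l-1}\big),\qquad \Sigma_l=C_l(I).$$
Here $\Sigma_l$ is the kernel matrix that SPA controls. For $T=1$, the map $C_l$ is the C map of DKS, up to normalisation.

The matrix $N_l=C_l(0)$ is the part of the kernel shared by unrelated inputs. We call $\tilde\Sigma_l=\Sigma_l-N_l$ the *centred kernel matrix*. **We assume throughout that every $\tilde\Sigma_l$ is nonsingular.** It may be arbitrarily ill conditioned.

**Faithful signal propagation.** A network propagates signal if changing the overlap of two inputs changes the overlap of their outputs. The derivative $DC_L(K)$ is a linear map on a space of dimension $T^2$. We define the *gain* as the normalised geometric mean of its singular values:
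$$s(K)=\frac{|\det DC_L(K)|^{1/T^2}}{\operatorname{tr}\Sigma_L/T}.$$
A family of networks of growing depth is *faithful* if there are $c<1$ and $s_0>0$ such that each member has $s(K)\ge s_0$ at some $K$ with $\|K\|\le c$. This is a condition on the output alone, at a single overlap.

We also record how far the output is from rank collapse:
$$\kappa=\frac{(\det\tilde\Sigma_L)^{1/T}}{\operatorname{tr}\Sigma_L/T}\in(0,1].$$

## 3 Finding the shortcut in a network without shortcuts

We first change variables. Choose square roots $\mathbf L_l\mathbf L_l^\top=\tilde\Sigma_l$, with $\mathbf L_0=I$, and define the *whitened layers*
$$\Phi_l(K)=\mathbf L_l^{-1}\Big[\Psi_l\big(\Sigma_{l-1},\,N_{l-1}+\mathbf L_{l-1}K\mathbf L_{l-1}^\top,\,\Sigma_{l-1}\big)-N_l\Big]\mathbf L_l^{-\top}.\tag{1}$$
The square roots cancel between consecutive layers, as they do in SPA, so that
$$C_l(K)=N_l+\mathbf L_l\,(\Phi_l\circ\dots\circ\Phi_1)(K)\,\mathbf L_l^\top.\tag{2}$$

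Call a continuous function $\Phi$ on $\{\|K\|\le1\}$ a *frame kernel* if $[\Phi(E^aE^{b\top})]_{a,b}\succeq0$ for all finite families of frames. Each $\Phi_l$ is a frame kernel with $\Phi_l(0)=0$ and $\Phi_l(I)=I$.

We will see that the linear part of $\Phi_l$ has the form $\sum_aA_aKA_a^\top$, where the $A_a$ are orthogonal in the Frobenius inner product. The largest $A_a$ is our candidate for the shortcut, and everything else is the branch. All proofs are in Appendix A.

### 3.1 Faithful networks are residual

**Theorem 1.** *For every network, the square roots $\mathbf L_l$ can be chosen so that*
$$\Phi_l(K)=S_lKS_l+R_l(K),\tag{3}$$
*where $0\preceq S_l\preceq I$ and $R_l$ is a frame kernel with $R_l(0)=0$ and $R_l(I)=I-S_l^2$, and so that the following holds. Put*
$$\beta_l^2=\frac1T\operatorname{tr}(I-S_l^2),\qquad B=\sum_{l=1}^L\beta_l^2.$$

*(a) If $\|K\|\le1/4$, then $s(K)\le\kappa\,e^{-B/2}$.*

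*(b) If $\|K\|\le c$ with $c\in[1/4,1)$, then $s(K)\le\dfrac{2\kappa}{1-c}\,c^{B/6}$.*

*(c) If $S_l^2\succeq\frac34I$ for all $l$, then $s(0)\ge\kappa\,e^{-2B}$.*

Equations (2) and (3) say that, at every depth, the network has the same kernel as
$$E_l=S_lE_{l-1}+r_l(E_{l-1}),\qquad X_l=M_l+\mathbf L_lE_l.$$
Here $M_l$ is a constant sequence orthogonal to the stream, with $M_lM_l^\top=N_l$. The branch $r_l$ realises $R_l$ and writes into fresh directions, as does any wide branch that ends in a random matrix. The relation $S_l^2+R_l(I)=I$ is the matrix form of the normalised skip connection $\alpha^2+\beta^2=1$.

The substance of the theorem is that the branches must be small. Every faithful family has $\kappa$ bounded below and $\sum_l\beta_l^2=O(1)$. In particular, only $O(1/\varepsilon)$ layers have $\beta_l^2\ge\varepsilon$, however deep the network is. Under the hypothesis of (c), these two conditions are also sufficient for faithfulness. We call $B$ the *budget*.

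Three examples show how $\kappa$ and $B$ divide the work.

1. An attention layer with a single invertible matrix has $\beta_l=0$. It changes only $\mathbf L_l$, and hence $\kappa$. This is the freedom that SPA uses.
2. Suppose that $N_{l-1}=0$ and $\Sigma_{l-1}$ has unit diagonal. An MLP block whose scalar C map satisfies $f(0)=0$ and $f(1)=1$ has $\beta_l^2\le(1-f'(0))/\lambda_{\min}(\Sigma_l)$. This is the cost that DKS keeps small.
3. Let each layer have $h\ge2$ heads that apply distinct cyclic shifts. Then $\Sigma_l=I$ at every depth and $\kappa=1$, yet $B=L(1-1/h)$. Controlling the kernel matrix within a sequence therefore does not ensure faithfulness.

### 3.2 Faithful networks have bounded effective depth

Small branches interact only weakly, so they can be run side by side. Let $B_\infty=\sum_l\|I-S_l^2\|$, which is at most $TB$.

**Theorem 2.** *Let $\varepsilon\in(0,1]$. The layers can be split into at most $1+6B_\infty^2/\varepsilon$ consecutive groups with the following property. Replace each group $G$ in (2) by one residual layer, with branch $R_G=\sum_{l\in G}R_l$ and skip matrix $(I-R_G(I))^{1/2}$. Then $C_L(K)$ changes by at most $\varepsilon\|\Sigma_L\|$ in spectral norm, for all $\|K\|\le1/2$.*

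At fixed $T$, a faithful network is thus approximated on this ball by a residual network of depth $O(1/\varepsilon)$, built from its own branches. At initialisation, removing the skip connections does not remove this form of shallowness.

### 3.3 Causal networks and the Cholesky factorisation

The gain averages over all $T^2$ directions. For causal networks, a far more modest requirement already forces a shortcut: the output at position $i$ should depend on token $i$.

Replacing token $i$ of a sequence changes only row $i$ of its overlap with any other sequence. We therefore define
$$\sigma_i(c)=\sup\frac{|C_L(K)_{ij}-C_L(K')_{ij}|}{\sqrt{(\Sigma_L)_{ii}(\Sigma_L)_{jj}}}.$$
The supremum is over all $j$, and all $K,K'$ of norm at most $c$ that differ only in row $i$. It allows for any interaction between the token and its context.

In this subsection and in Section 4, $\mathbf L_l$ is the *Cholesky* factor of $\tilde\Sigma_l$. The whitened vector $e_{l,i}$ is then the normalised part of the centred token $i$ that is orthogonal to the earlier centred tokens. Put $\kappa_i=(\mathbf L_L)_{ii}^2/(\Sigma_L)_{ii}$.

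**Theorem 3.** *Every network of causal layers has a realisation in which, for all inputs,*
$$e_{l,i}=\alpha_{l,i}\,W_{l,i}\,e_{l-1,i}+\beta_{l,i}\,r_{l,i},\qquad\alpha_{l,i}^2+\beta_{l,i}^2=1.$$
*The scalars and the linear isometry $W_{l,i}$ do not depend on the input, and $r_{l,i}$ is a unit vector orthogonal to the first term. With $B_i=\sum_l\beta_{l,i}^2$, every $c\in[1/4,1)$ satisfies*
$$c\,\kappa_i\prod_{l=1}^L(1-\beta_{l,i}^2)\;\le\;\sigma_i(c)\;\le\;2\sqrt{\kappa_i}\;c^{B_i/4}.$$

He et al. introduced the form $\mathbf L_l\mathbf L_{l-1}^{-1}$ to make a product of attention matrices tractable. Theorem 3 shows that this form is forced. Suppose that $\sigma_i(c)$ stays bounded below at every position. Then each layer acts on centred sequences as $\mathbf L_{l-1}^{-1}$, followed by a linear isometry at each position, followed by $\mathbf L_l$. The errors at each position, measured in whitened coordinates, are square summable over depth.

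### 3.4 Where softmax attention keeps its shortcut

For general layers, the matrices $\mathbf L_l$ can vary wildly with $l$. Non-negativity of attention gives a more concrete conclusion in the original coordinates.

Consider a causal skipless transformer whose kernel matrices have unit diagonal. Its attention layers act as $K\mapsto\frac1h\sum_nA_{l,n}KA_{l,n}^\top$, where the fixed matrices $A_{l,n}$ are non-negative and lower triangular, and include any rescaling. Its MLP blocks apply entrywise a power series with non-negative coefficients that sum to one. Fix a position $i$, and put
$$w_l=\frac1h\sum_n(A_{l,n})_{ii}^2,\qquad u_l=\frac1h\sum_n\sum_{j<i}(A_{l,n})_{ij}^2,\qquad\delta=\min_{l,j}(\tilde\Sigma_l)_{jj}.$$
For zero-mean activations, $\delta=1$.

**Proposition 1.** *Let $m=C_L(\mathbf e_i\mathbf e_i^\top)_{ii}-(N_L)_{ii}$ be the output similarity that two sequences gain by sharing token $i$ exactly. Then*
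$$m\le\prod_l\frac{w_l}{w_l+\delta u_l},$$
*where the product is over the attention layers.*

If $m$ and $\delta$ stay bounded below, row $i$ must therefore be dominated by its diagonal in all but boundedly many layers. The next statement needs no randomness and no width limit.

**Proposition 2.** *Consider a skipless causal transformer of finite width $d$, with arbitrary weights and $h$ softmax heads of value dimension $d/h$. Suppose that position enters only through the attention logits, and that the other blocks are differentiable maps $\mathbb R^d\to\mathbb R^d$ shared across positions. Suppose that the input-output Jacobian at a constant sequence $(x,\dots,x)$ has condition number $\chi<\infty$. Then, for every $i$, the softmax matrices $P_{l,n}$ on that input satisfy*
$$\sum_l\frac1h\sum_n\log\frac1{(P_{l,n})_{ii}}\le\log\chi.$$

Since $\log(1/p)\ge1-p$, the attention paid to other tokens on that input, averaged over heads and summed over all layers, is at most $\log\chi$.

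## 4 Consequences for training

We now show that the causal budget also governs learning in the kernel regime, including when all layers are trained. Normalise $\Sigma_L$ to have unit diagonal, and fix $c\in[1/4,1)$.

**Tangent kernel.** We take the usual forward recursion for the neural tangent kernel (Jacot et al., 2018; Hron et al., 2020) as its definition:
$$\Theta_0=0,\qquad\Theta_l=\partial_K\Psi_l[\Theta_{l-1}]+\Omega_l.$$
Both terms are evaluated at $(\Sigma_{l-1},C_{l-1}(K),\Sigma_{l-1})$. The causal kernel layer $\Omega_l$ is the contribution of the parameters of layer $l$, weighted by their learning rates. Let $\Lambda$ satisfy
$$\Omega_l(\Sigma_{l-1},\Sigma_{l-1},\Sigma_{l-1})\preceq\Lambda\tilde\Sigma_l\quad\text{for all }l.$$
Including a linear readout, the full kernel is $H=C_L+\Theta_L$.

The predictor starts at $f=0$. An SGD step on position $j$ of a training sequence $X'$ is
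$$f(X)_i\leftarrow f(X)_i-\eta\,g\,H(XX'^\top)_{ij},$$
where $0<\eta\le1$ and the loss derivative $g$ satisfies $|g|\le1$.

**The current-token task.** Fix orthonormal vectors $u_+$ and $u_-$. Each example has a uniformly random label $y=\pm1$, and its token $i$ is $\sqrt c\,u_y+\sqrt{1-c}\,w$. The vector $w$ and all other tokens are fresh orthonormal vectors. The network must predict $y$ at position $i$ under the hinge loss.

**Theorem 4.** *Consider a network of causal layers.*

*(a) Let $X$ and $\tilde X$ differ only in token $i$. Take any training data whose overlaps with both have norm at most $c$. After $n$ steps,*
$$|f(X)_i-f(\tilde X)_i|\le\frac{4n(1+\Lambda L)}{1-c}\,c^{B_i/12}.$$
*In particular, reaching expected loss $1/2$ on the current-token task takes at least $\frac{1-c}{4(1+\Lambda L)}\,c^{-B_i/12}$ steps.*

*(b) Suppose that $\beta_{l,i}^2\le1/2$ for all $l$. Train only the readout on the current-token task, with $\eta=1/2$. The average loss over the first $n$ steps is at most $1/2$ once $n\ge8\cdot4^{B_i}/(c\kappa_i)$.*

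Suppose that $1/\kappa_i$ is polynomial in $L$, that all $\beta_{l,i}^2\le1/2$, and that we may choose any layerwise learning rates for which $\Lambda$ is polynomial in $L$. Then the task can be learned in $\mathrm{poly}(L)$ steps **if and only if** $B_i=O(\log L)$.

## 5 Conclusion

For independent layers with deterministic, rotation-invariant kernels, signal propagation is governed by two quantities. One measures rank collapse at the output. The other measures the total distance of the layers from linear isometries, in whitened coordinates. Skip connections keep the second quantity bounded, and every faithful alternative must do the same.

Theorems 1–4 concern infinite width and orthonormal input tokens. Their upper bounds exclude overlaps of norm one, where exact matches can pass through arbitrary tokenwise layers. Equality of initial kernels does not imply equality of training dynamics, and we make no claim about feature learning. An architecture that is residual in no sense would have to leave this setting, for example by correlating its layers or by giving up faithfulness at initialisation.

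## Appendix A: Theoretical results

### A.1 Preliminaries

We use Schoenberg's theorem in the following form. Let $\varphi:[-1,1]\to\mathbb R$ be continuous, and suppose that $[\varphi(\langle u_r,u_s\rangle)]\succeq0$ for all finite families of unit vectors in $\ell^2$. Then $\varphi(t)=\sum_{k\ge0}\varphi_kt^k$, with $\varphi_k\ge0$ and $\sum_k\varphi_k<\infty$.

**Lemma 1.** *For every frame kernel $\Phi$ there are real matrices $V_k$ of size $T\times T^kn_k$, for $k\ge0$, such that*
$$\Phi(K)=\sum_{k\ge0}V_k\,(K^{\otimes k}\otimes I_{n_k})\,V_k^\top.\tag{4}$$
*Write row $i$ of $V_k$ as $(a_{i,J})_{J\in[T]^k}$, with $a_{i,J}\in\mathbb R^{n_k}$. Then $\Phi$ is realised on frames by*
$$F(E)_i=\bigoplus_{k\ge0}\sum_{J\in[T]^k}e_{j_1}\otimes\dots\otimes e_{j_k}\otimes a_{i,J}.\tag{5}$$
*Conversely, (4) is a frame kernel whenever $\sum_k\|V_k\|_F^2<\infty$.*

*Proof.* Taking inner products in (5) gives (4). This proves the last two statements, so it remains to establish (4).

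*Step 1: homogeneous parts.* Fix frames $E^a$ and vectors $v_a\in\mathbb R^T$, and put
$$\varphi(t)=\sum_{a,b}v_a^\top\Phi(tE^aE^{b\top})v_b.$$
For unit vectors $u_r$, the frames $E^a\otimes u_r$ have overlaps $\langle u_r,u_s\rangle E^aE^{b\top}$. Hence $\varphi$ satisfies the hypothesis of Schoenberg's theorem.

Every $K$ with $\|K\|\le1$ is the overlap of two frames, and $\Phi(K^\top)=\Phi(K)^\top$. Subtracting the one-frame cases from the two-frame case therefore gives an absolutely convergent expansion
$$\Phi(tK)=\sum_kt^k\Phi^{(k)}(K),\qquad|t|\le1.$$
By uniqueness of coefficients, $\Phi^{(k)}(tK)=t^k\Phi^{(k)}(K)$. Since $\varphi_k\ge0$, each $\Phi^{(k)}$ satisfies the positivity condition on frames. The part $\Phi^{(0)}$ is a constant positive semidefinite matrix. Now fix $k\ge1$.

*Step 2: $\Phi^{(k)}$ is a polynomial.* Let $F_k$ realise $\Phi^{(k)}$. Choose $T^2$ frames $E^{pq}$ whose vectors are all mutually orthogonal. For $\|Z\|_F=1$, the sequence $E(Z)=\sum_{p,q}Z_{pq}E^{pq}$ is a frame, and $E(Z)E(Z')^\top=\langle Z,Z'\rangle I$. Thus
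$$\langle F_k(E(Z))_i,F_k(E(Z'))_i\rangle=\langle Z^{\otimes k},Z'^{\otimes k}\rangle\,\Phi^{(k)}(I)_{ii}.$$
It follows that $F_k(E(Z))_i=U_i(Z^{\otimes k})$ for a linear map $U_i$.

Define a frame $E'$ by $e'_q=T^{-1/2}\sum_p(E^{pq})_p$. Then $E(Z)E'^\top=Z/\sqrt T$, so
$$\Phi^{(k)}(Z/\sqrt T)_{ij}=\langle U_i(Z^{\otimes k}),F_k(E')_j\rangle.$$
By homogeneity, $\Phi^{(k)}$ is a homogeneous polynomial of degree $k$ on the whole ball.

*Step 3: its coefficients form a Gram matrix.* Write
$$\Phi^{(k)}(K)=\sum_{J,J'\in[T]^k}G_{J,J'}\prod_{r=1}^kK_{j_rj'_r},$$
where the $T\times T$ blocks $G_{J,J'}$ are invariant under permuting $J$ and $J'$ simultaneously. These blocks are unique, so the block matrix $G$ is symmetric.

We first extend positivity from frames to arbitrary sequences $Y^a$. By homogeneity, we may assume that $Y^aY^{a\top}\preceq I$. Replace $Y^a$ by the $n$ frames $Y^a+(I-Y^aY^{a\top})^{1/2}E^{a,r}$, each with coefficient $v_a/n$. Here the frames $E^{a,r}$ are orthogonal to each other and to every $Y^b$. Distinct frames in this family have overlaps $Y^aY^{b\top}$, and the diagonal terms contribute $O(1/n)$. Letting $n\to\infty$ proves the extension.

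Take orthonormal $u_1,\dots,u_k$. For $J\in[T]^k$ and $\xi\in\{\pm1\}^k$, let $Y^{J,\xi}$ have $j$th vector $\sum_{r:j_r=j}\xi_ru_r$. Then
$$Y^{J,\xi}Y^{J',\xi'\top}=\sum_r\xi_r\xi'_r\,\mathbf e_{j_r}\mathbf e_{j'_r}^\top.$$
Apply positivity with coefficient vectors $2^{-k}\xi_1\cdots\xi_k\,\gamma_J$, where $\gamma_J\in\mathbb R^T$. The sum over signs keeps only the monomial containing each $\xi_r\xi'_r$ exactly once. We obtain
$$k!\sum_{J,J'}\gamma_J^\top G_{J,J'}\gamma_{J'}\ge0.$$
Hence $(G_{J,J'})_{ii'}=\langle a_{i,J},a_{i',J'}\rangle$ for some vectors $a_{i,J}$, which is (4). ∎

For a linear map on $T\times T$ matrices, $\|\cdot\|_{\rm HS}$ denotes the Frobenius norm of its $T^2\times T^2$ matrix.

**Lemma 2.** *Formula (4) extends a frame kernel holomorphically to complex $K$ with $\|K\|<1$. For $\|K\|,\|K'\|\le c<1$:*

1. *$\|\Phi(K)\|\le\|\Phi(I)\|$. If $\Phi(0)=0$, then $\|\Phi(K)\|\le\|\Phi(I)\|\,\|K\|$.*
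2. *$\|\Phi(K)-\Phi(K')\|\le\lambda_c\|\Phi(I)\|\,\|K-K'\|$, where $\lambda_c=\sup_{k\ge1}kc^{k-1}$. We have $\lambda_c\le1/(1-c)$, and $\lambda_c=1$ for $c\le1/2$.*
3. *$\|D\Phi^{(k)}(K)\|_{\rm HS}\le kc^{k-1}\|V_k\|_F^2$.*

*Proof.* Put $V=[V_0\ V_1\ \cdots]$, so that $VV^\top=\Phi(I)$ and $\Phi(K)=V\big(\bigoplus_kK^{\otimes k}\otimes I\big)V^\top$. Parts 1 and 2 follow from $\|K^{\otimes k}\|=\|K\|^k$ and $\|K^{\otimes k}-K'^{\otimes k}\|\le kc^{k-1}\|K-K'\|$.

The derivative in part 3 is a sum of $k$ maps, one for each tensor factor. After reordering the factors, each has the form
$$\Delta\mapsto P(\Delta\otimes I)Q^\top=\sum_bP_b\Delta Q_b^\top,\qquad\|P\|_F\le c^{k-1}\|V_k\|_F,\quad\|Q\|_F=\|V_k\|_F.$$
The $b$th summand has Hilbert–Schmidt norm $\|P_b\|_F\|Q_b\|_F$. Cauchy–Schwarz completes the proof. ∎

**Lemma 3.** *Let $0<r\le c<\varrho\le1$ and $b\ge0$. Suppose that $g$ is holomorphic with $|g|\le M$ on $|z|<\varrho$, and that $|g|\le Me^{-b}$ on $|z|=r$. Then $|g(c)|\le M(c/\varrho)^{b/\log(1/r)}$.*

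*Proof.* Hadamard's three-circles theorem gives $|g(c)|\le Me^{-b\theta}$, where $\theta=\log(\varrho/c)/\log(\varrho/r)\ge\log(\varrho/c)/\log(1/r)$. ∎

### A.2 Proof of Theorem 1

**The whitened layers.** Assume inductively that $N_{l-1}\succeq0$ and that (2) holds at depth $l-1$. Choose a sequence $M$ with $MM^\top=N_{l-1}$. For frames $E$ orthogonal to $M$, the sequences $M+\mathbf L_{l-1}E$ have Gram matrix $\Sigma_{l-1}$. By Definition 1,
$$\Xi(K)=\Psi_l(\Sigma_{l-1},N_{l-1}+\mathbf L_{l-1}K\mathbf L_{l-1}^\top,\Sigma_{l-1})$$
is a frame kernel, with $\Xi(0)=N_l$ and $\Xi(I)=\Sigma_l$.

Lemma 1 shows that $N_l\succeq0$ and that $\Xi-N_l$ is a frame kernel. In particular $\tilde\Sigma_l\succeq0$. For any square root $\mathbf L_l$, formula (1) therefore defines a frame kernel with $\Phi_l(0)=0$ and $\Phi_l(I)=I$, and (2) holds at depth $l$.

**The normal form.** The linear part of $\Phi_l$ is $\sum_aA_aKA_a^\top$, where the $A_a$ are the $T\times T$ slices of $V_1$. By rotating $\mathbb R^{n_1}$, we may take them to be Frobenius-orthogonal, with $A_1$ the largest.

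Write $A_1=US_l$, with $U$ orthogonal and $S_l\succeq0$. Replacing $\mathbf L_l$ by $\mathbf L_lU$ replaces each $V_k$ by $U^\top V_k$, and so makes $A_1=S_l$. We make this choice successively for $l=1,\dots,L$. The remaining terms of (4) form a frame kernel $R_l$ with $R_l(0)=0$ and $R_l(I)=I-S_l^2\succeq0$. This proves (3).

The map $\Delta\mapsto\mathbf L_L\Delta\mathbf L_L^\top$ has determinant $(\det\tilde\Sigma_L)^T$. With $K_0=K$ and $K_l=\Phi_l(K_{l-1})$, the chain rule gives
$$s(K)=\kappa\prod_l|\det D\Phi_l(K_{l-1})|^{1/T^2}.\tag{6}$$

**Part (a).** We allow $K$ to be complex. By Lemma 2, every $K_l$ has norm at most $1/4$. Fix a layer, and put $p_a=\|A_a\|_F^2/T$ and $P=\sum_ap_a$. Then $p_1=1-\beta_l^2$ and $\sum_{k\ge2}\|V_k\|_F^2=T(1-P)$.

By orthogonality of the $A_a$, the linear part has Hilbert–Schmidt norm $T(\sum_ap_a^2)^{1/2}\le T\sqrt{p_1P}$. For $k\ge2$ we have $k4^{1-k}\le1/2$. The AM–GM inequality for the squared singular values, together with part 3 of Lemma 2, gives
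$$|\det D\Phi_l|^{1/T^2}\le\frac{\|D\Phi_l\|_{\rm HS}}T\le\sqrt{p_1P}+\frac{1-P}2\le\frac{1+p_1}2=1-\frac{\beta_l^2}2.$$
Substituting in (6) proves (a).

**Part (b).** The composition $\Phi=\Phi_L\circ\dots\circ\Phi_1$ is a frame kernel, because realisations of the $\Phi_l$ send frames to frames. Put $g(z)=\det D\Phi(zK/c)$.

On $|z|=1/4$, part (a) gives $|g|^{1/T^2}\le e^{-B/2}$. On $|z|<\sqrt c$, part 2 of Lemma 2 bounds every eigenvalue of $D\Phi$ by $1/(1-\sqrt c)\le2/(1-c)$. Lemma 3 yields
$$|g(c)|^{1/T^2}\le\frac2{1-c}\,c^{B/(4\log4)}\le\frac2{1-c}\,c^{B/6}.$$

**Part (c).** Write $S=S_l$ and $Z_a=S^{-1}A_a$. Then
$$D\Phi_l(0)[\Delta]=S\big(\Delta+\mathcal R(\Delta)\big)S,\qquad\mathcal R(\Delta)=\sum_{a\ge2}Z_a\Delta Z_a^\top.$$
We have $\mathcal R(I)\preceq S^{-2}-I\preceq I/3$. By part 1 of Lemma 2, the eigenvalues $\mu$ of $\mathcal R$ satisfy $|\mu|\le1/3$. Moreover,
$$\sum\mu=\sum_{a\ge2}(\operatorname{tr}Z_a)^2\ge0,\qquad\|\mathcal R\|_{\rm HS}\le\sum_{a\ge2}\|Z_a\|_F^2\le\operatorname{tr}(S^{-2}-I)\le\min\Big\{\frac T3,\frac43T\beta_l^2\Big\}.$$
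Now use $\log|1+\mu|\ge\operatorname{Re}\mu-|\mu|^2$ and Schur's inequality $\sum|\mu|^2\le\|\mathcal R\|_{\rm HS}^2$. They give
$$\log|\det(\mathrm{id}+\mathcal R)|\ge-\tfrac49T^2\beta_l^2.$$
The map $\Delta\mapsto S\Delta S$ has log-determinant
$$T\operatorname{tr}\log S^2\ge-T\operatorname{tr}(S^{-2}-I)\ge-\tfrac43T^2\beta_l^2.$$
Since $\frac49+\frac43<2$, equation (6) proves (c). ∎

### A.3 Proof of Theorem 2

We work on the ball $\|K\|\le1/2$. By Lemma 2, every layer of the form (3) maps this ball into itself and is 1-Lipschitz there.

Put $Q_l=R_l(I)$ and $b_l=\|Q_l\|$, and define
$$\Gamma_l(K)=R_l(K)-\tfrac12(Q_lK+KQ_l).$$
This map is $2b_l$-Lipschitz and depends linearly on $R_l$. Since $S_l=(I-Q_l)^{1/2}$, we have $\|I-S_l\|\le b_l$ and $\|I-S_l-Q_l/2\|\le b_l^2/2$. Expanding $S_lKS_l$ gives
$$\|\Phi_l(K)-K\|\le\tfrac32b_l,\qquad\|\Phi_l(K)-K-\Gamma_l(K)\|\le b_l^2.\tag{7}$$

Consider a group of consecutive layers with total $b=\sum b_l\le1$. By (7), its composition differs from $K+\sum_l\Gamma_l(K)$ by at most
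$$\sum_lb_l^2+\sum_l2b_l\cdot\tfrac32\sum_{m<l}b_m\le\tfrac32b^2.$$
The merged layer is well defined because $\|R_G(I)\|\le b\le1$. Applying (7) to it shows that it differs from the same expression by at most $b^2$. Merging the group therefore causes an error of at most $3b^2$.

The case $B_\infty=0$ is trivial. Otherwise put $\tau=\varepsilon/(3B_\infty)$. Form groups greedily, extending each for as long as its total is at most $\tau$. A layer with $b_l>\tau$ forms a group on its own and is left unchanged.

Any two consecutive groups have combined total greater than $\tau$. There are therefore at most $1+2B_\infty/\tau=1+6B_\infty^2/\varepsilon$ groups. A group of several layers has $b\le\min\{\tau,B_\infty\}\le\sqrt{\varepsilon/3}\le1$, so the estimate above applies to it.

Since all layers are 1-Lipschitz, the errors add up to at most $3\tau B_\infty=\varepsilon$. Finally, $\|\mathbf L_L\|^2\le\|\Sigma_L\|$. ∎

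### A.4 Proof of Theorem 3

Cholesky factors and their inverses are lower triangular. Hence $\Phi_l(K)_{ij}$ depends only on the first $i$ rows and first $j$ columns of $K$.

Let $\Pi_i$ be the projection onto the first $i$ coordinates. Then $\Phi_l(\Pi_i)_{ii}=\Phi_l(I)_{ii}$. In the notation of Lemma 1, this forces
$$a_{i,J}=0\quad\text{unless every entry of }J\text{ is at most }i.\tag{8}$$

Put $\alpha_{l,i}=|a_{i,(i)}|$ and $W_{l,i}e=e\otimes a_{i,(i)}/\alpha_{l,i}$. If $\alpha_{l,i}=0$, take any isometry. The terms of (5) are mutually orthogonal and their squared norms sum to one. This gives the stated decomposition.

**Lemma 4.** *Let $K,K'$ be complex matrices of norm at most $1/4$. Suppose that they agree in the rows before $i$, and that their $i$th rows are at Euclidean distance $\rho$. Then $\Phi_l(K)$ and $\Phi_l(K')$ agree in the rows before $i$, and their $i$th rows are at distance at most $\rho\,e^{-3\beta_{l,i}^2/8}$. For any causal frame kernel $\Omega$, the same holds with the bound $\rho\,\|\Omega(I)\|$.*

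*Proof.* Agreement of the earlier rows follows from (8). Let $v_k$ be row $i$ of $V_k$. By (8), the difference of the $i$th output rows is $(d_1,d_2,\dots)[V_1\ V_2\ \cdots]^\top$, where
$$d_k=v_k\Big(\big((\Pi_iK)^{\otimes k}-(\Pi_iK')^{\otimes k}\big)\otimes I\Big).$$
The matrix $\Pi_i(K-K')$ is supported on row $i$ and has norm $\rho$. Thus $|d_1|=|a_{i,(i)}|\rho$. For $k\ge2$, we have $|d_k|\le k4^{1-k}\rho|v_k|\le\rho|v_k|/2$.

For $\Phi_l$ we have $\|V\|=1$ and $\sum_{k\ge2}|v_k|^2\le\beta_{l,i}^2$. The distance is therefore at most
$$\rho\sqrt{\alpha_{l,i}^2+\beta_{l,i}^2/4}=\rho\sqrt{1-3\beta_{l,i}^2/4}\le\rho\,e^{-3\beta_{l,i}^2/8}.$$
For $\Omega$, property (8) holds by the same argument. Both $\|V\|^2$ and $\sum_k|v_k|^2$ are at most $\|\Omega(I)\|$, which gives the second bound. ∎

**Upper bound.** Let $K,K'$ be as in the definition of $\sigma_i(c)$, and let $\Phi=\Phi_L\circ\dots\circ\Phi_1$. For $|z|<1$, put
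$$\Delta(z)=\Phi(zK/c)-\Phi(zK'/c).$$
Its rows before $i$ vanish. Row $i$ has norm at most $2$ on the unit disc. By Lemma 4, it has norm at most $\frac12e^{-3B_i/8}$ on $|z|=1/4$.

Because $\mathbf L_L$ is lower triangular,
$$\big|(\mathbf L_L\Delta\mathbf L_L^\top)_{ij}\big|\le(\mathbf L_L)_{ii}\,\big|\mathrm{row}_i(\Delta)\big|\,\sqrt{(\Sigma_L)_{jj}}.\tag{9}$$
Apply Lemma 3 to this entry, with $r=1/4$, $\varrho=1$ and $b=3B_i/8$. The upper bound follows because $3/(8\log4)>1/4$.

**Lower bound.** Take $K=c\,\mathbf e_i\mathbf e_i^\top$, $K'=0$ and $j=i$. By causality, the leading $i\times i$ block evolves independently of the other entries. By (8), the layer $\Phi_l$ sends the block $t\,\mathbf e_i\mathbf e_i^\top$ to $f_l(t)\,\mathbf e_i\mathbf e_i^\top$, where for $t\ge0$
$$f_l(t)=\sum_{k\ge1}|a_{i,(i,\dots,i)}|^2\,t^k\ge\alpha_{l,i}^2\,t,$$
and the word $(i,\dots,i)$ has length $k$. Therefore
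$$C_L(c\,\mathbf e_i\mathbf e_i^\top)_{ii}-(N_L)_{ii}\ge(\mathbf L_L)_{ii}^2\;c\prod_l(1-\beta_{l,i}^2).\tag{10}$$
Dividing by $(\Sigma_L)_{ii}$ completes the proof. ∎

### A.5 Proof of Theorem 4

**Part (a).** If $\Lambda=0$, then $\Theta_L=0$ and the bound on $\Theta_L$ below is trivial. Assume that $\Lambda>0$.

Whiten $\Omega_l$ as in (1), without subtracting $N_l$. This gives a causal frame kernel $\hat\Omega_l$ with $\|\hat\Omega_l(I)\|\le\Lambda$. For complex $\tau$, define
$$K_0^\tau=K,\qquad K_l^\tau=(\Phi_l+\tau\hat\Omega_l)(K_{l-1}^\tau).$$
Differentiating at $\tau=0$ reproduces the tangent recursion. Hence $\Theta_L=\mathbf L_L\hat\Theta\mathbf L_L^\top$, where $\hat\Theta(K)=\partial_\tau K_L^\tau|_{\tau=0}$ is holomorphic on $\|K\|<1$.

By Lemma 2, $\|K_l^\tau\|\le\|K\|+|\tau|\Lambda l$ for as long as the right side is below one. For $\|K\|<\sqrt c$, Cauchy's estimate on the disc $|\tau|\le(1-\sqrt c)/(\Lambda L)$ gives
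$$\|\hat\Theta(K)\|\le\frac{\Lambda L}{1-\sqrt c}\le\frac{2\Lambda L}{1-c}.\tag{11}$$

Now let $K,K'$ differ only in row $i$ and have norm at most $1/8$. For $|\tau|\le1/(8\Lambda L)$, all iterates have norm at most $1/4$. By Lemma 4, their rows before $i$ agree, and layer $l$ multiplies the distance between their $i$th rows by at most
$$e^{-3\beta_{l,i}^2/8}+\frac1{8L}\le e^{-3\beta_{l,i}^2/8}\Big(1+\frac3{16L}\Big).$$
The initial distance is at most $1/4$. By Cauchy's estimate,
$$\big|\mathrm{row}_i\big(\hat\Theta(K)-\hat\Theta(K')\big)\big|\le8\Lambda L\cdot\tfrac14e^{3/16}e^{-3B_i/8}\le3\Lambda L\,e^{-3B_i/8}.\tag{12}$$

Next let $K,K'$ differ only in row $i$ and have norm at most $c$. Consider the function
$$z\mapsto\Theta_L(zK/c)_{ij}-\Theta_L(zK'/c)_{ij}.$$
By (9), (11) and (12), Lemma 3 applies to it with $r=1/8$, $\varrho=\sqrt c$, $M=4\Lambda L/(1-c)$ and $b=3B_i/8$. Since $3/(16\log8)>1/12$, its value at $z=c$ has modulus at most $Mc^{B_i/12}$. Adding the upper bound of Theorem 3 gives
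$$|H(K)_{ij}-H(K')_{ij}|\le\frac{4(1+\Lambda L)}{1-c}\,c^{B_i/12}.$$
Each SGD step changes $f(X)_i-f(\tilde X)_i$ by at most this amount, which proves the first claim.

On the current-token task, distinct examples have overlap $c\,\mathbf e_i\mathbf e_i^\top$ if their labels agree, and $0$ otherwise. The prediction on a fresh example therefore depends only on its label. Call it $f_y$. The expected hinge loss is at least $1-(f_+-f_-)/2$, so loss $1/2$ requires $f_+-f_-\ge1$. Two fresh examples with opposite labels can be chosen to differ only in token $i$, and the first claim applies to them.

**Part (b).** Let $t$ be the left side of (10), and put $\nu=(N_L)_{ii}$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $t\ge c\kappa_i4^{-B_i}$.

The readout kernel between two examples is
$$(\nu+t/2)+(t/2)\,yy'+(1-\nu-t)\,\mathbf 1\{\text{same example}\}.$$
All three coefficients are non-negative, the last by Cauchy–Schwarz. We may therefore use unit feature vectors that have one coordinate equal to $y\sqrt{t/2}$. So there is a weight vector $\omega_*$ with margin exactly one on every example and $|\omega_*|^2=2/t$.

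Let $\omega_k$ be the weights and $\ell_k$ the hinge loss at step $k$. Then
$$|\omega_{k+1}-\omega_*|^2\le|\omega_k-\omega_*|^2-2\eta\ell_k+\eta^2.$$
Summing with $\eta=1/2$ bounds the average loss by $2/(tn)+1/4$. This is at most $1/2$ when $n\ge8/t$. ∎

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Both kinds of layer preserve non-negativity and the entrywise order on non-negative matrices. By induction, $N_l$ and $\tilde\Sigma_l$ are entrywise non-negative.

By causality, the leading $i\times i$ block of $C_l(\mathbf e_i\mathbf e_i^\top)-N_l$ equals $m_l\,\mathbf e_i\mathbf e_i^\top$ for some $m_l$. Put $v_l=(\tilde\Sigma_l)_{ii}$. Then $0\le m_l\le v_l\le1$ and $m_0=v_0=1$.

For an MLP block with power series $f$, write $\nu=(N_{l-1})_{ii}$. Convexity of $f$ on $[0,1]$ gives
$$\frac{m_l}{v_l}=\frac{f(\nu+m_{l-1})-f(\nu)}{f(\nu+v_{l-1})-f(\nu)}\le\frac{m_{l-1}}{v_{l-1}}.$$
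For an attention layer, $m_l=w_lm_{l-1}$. Dropping the non-negative off-diagonal entries of $\tilde\Sigma_{l-1}$ gives
$$v_l\ge w_lv_{l-1}+\delta u_l\ge(w_l+\delta u_l)\,v_{l-1}.$$
Multiply these bounds over the layers, and use $m\le m_L/v_L$. ∎

*Proof of Proposition 2.* Softmax rows sum to one, so a constant sequence stays constant through every layer. The value vectors within a head are then all equal. Derivatives of the softmax weights sum to zero along each row, so they contribute nothing to the Jacobian.

The $i$th diagonal block of the Jacobian of attention layer $l$ therefore has determinant
$$\det(W_l^VW_l^O)\prod_n(P_{l,n})_{ii}^{d/h},$$
where $W_l^V$ and $W_l^O$ are the $d\times d$ value and output matrices. The other blocks have the same Jacobian at every position, and $(P_{l,n})_{11}=1$.

The end-to-end Jacobian $J$ is a product of block lower triangular matrices, so its diagonal blocks are products of theirs. Hence
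$$\left|\frac{\det J_{ii}}{\det J_{11}}\right|^{1/d}=\prod_{l,n}(P_{l,n})_{ii}^{1/h}.$$
The block $J_{11}$ is a submatrix of $J$, and $J_{ii}^{-1}$ is a submatrix of $J^{-1}$. The left side is therefore at least $1/(\|J\|\,\|J^{-1}\|)=1/\chi$. Taking logarithms completes the proof. ∎
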